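# Stable Points of Strongly Coupled Bilevel Performative Problems and the Query Complexity of Darbo's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for finding a single performatively stable model require the data to react weakly to the model. Once retraining is slightly expansive, exponentially many deployments can be necessary. We show that the polynomial rate is set by the dimension of the strong part of the reaction, whatever its strength.

Suppose that the populations in a bilevel problem react arbitrarily strongly to nonlinear summaries of the deployed models, of total dimension $k$, and weakly to everything else. The learner can neither observe nor set these summaries. We prove that $O(\delta^{-k})$ deployments suffice to find a $\delta$-stable model, independently of the number of parameters, and that this rate is optimal for every integer $k\ge3$.

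The result follows from a quantitative form of Darbo's fixed point theorem. Suppose a Lipschitz map sends every set into $M$ sets that are smaller by a factor $\rho<1$. Then, in any normed space, a $\delta$-fixed point can be found with $O(\delta^{-\log M/\log(1/\rho)})$ queries. We also show that a bound on the rank of the Jacobian can replace the dimension bound when the rank is one, and cannot when it is two.

## 1. Introduction

We study the bilevel performative prediction model of Lu (2023), in which the data of each level react to the decision of the other level. For fixed upper-level (UL) data $\nu_x$ and lower-level (LL) data $\nu_y$, training returns

$$\mathsf T(\nu_x,\nu_y)=\arg\min_{\varphi\in X}\ \mathbb E_{Z\sim\nu_x}f(\varphi,y^*(\varphi;\nu_y);Z),\tag{1a}$$

$$\text{where}\quad y^*(\varphi;\nu_y)=\arg\min_y\ \mathbb E_{Z\sim\nu_y}\ell(\varphi,y;Z).\tag{1b}$$

Deploying $x$ produces the LL data $\mathcal D_y(x)$. The follower answers with $y^*(x)=y^*(x;\mathcal D_y(x))$, which produces the UL data $\mathcal D_x(y^*(x))$. One round of retraining is therefore

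$$G(x)=\mathsf T\big(\mathcal D_x(y^*(x)),\mathcal D_y(x)\big).\tag{2}$$

A fixed point of $G$ is bilevel performatively stable (BPS).

**Motivation of This Work.** Lu's convergence guarantees require small Wasserstein sensitivities $\varepsilon_x,\varepsilon_y$. The two enter through their product, so each level amplifies the reaction of the other, and the experiments in that paper show retraining failing when they are large. Some restriction is unavoidable, because the problem is exponentially hard just beyond the contraction threshold (Anagnostides et al., 2026).

A sensitivity, however, records only how strong the reaction is. Populations plausibly react strongly to a few features of a model, such as acceptance rates or a price level (Izzo et al., 2022; Kehrenberg et al., 2026). Cross-level coupling has this form by construction: the UL population sees $x$ only through the nonlinear statistic $y^*(x)$. We ask whether such a bottleneck can replace small sensitivity.

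**Major Challenges.** If the learner could hold the summaries fixed, it could search over their values and solve a contraction for each value. Here they are unknown nonlinear functions of the model, and every update changes them. They define no fixed subspace that could be learned. The weak reaction also acts in every direction, so the range of $G$ can be full-dimensional.

**Main Contributions of This Work.**

- **Query complexity of Darbo's theorem.** We give a deterministic algorithm for condensing maps whose cost is polynomial in $1/\delta$ and independent of the ambient space (Theorem 1). Contractions are the case $M=1$.
- **Stability at any coupling strength.** Only the sensitivities that remain after accounting for the hidden summaries need to be small. The cost is $O(\delta^{-k})$ deployments, or $O(\log(1/\delta))$ under an error bound (Theorem 2).
- **A matching lower bound.** Every randomized algorithm needs $\Omega(\delta^{-k})$ deployments, for each integer $k\ge 3$ (Theorem 3).
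- **A dichotomy for Jacobian rank.** Rank one is tractable at any Lipschitz constant, while rank two requires exponentially many queries (Theorem 4).

## 2. Background and Related Work

**Performative Prediction.** Perdomo et al. (2020) introduced stable points and the contraction analysis of repeated risk minimization (RRM). Lu (2023) and Qian et al. (2026) treat bilevel problems. Diakonikolas (2025) reaches Lipschitz constant $1+O(\delta)$, and Anagnostides et al. (2026) show that this order is the limit for general maps. Farina and Perdomo (2026) remove all sensitivity assumptions at a single level by returning a mixture of models. We return one model.

*Table 1. Finding a $\delta$-stable model with $d$ parameters.*

| Result | Condition | Deployments |
|---|---|---|
| RRM (Perdomo et al., 2020) | $\mathrm{Lip}(G)<1$ | $O(\log(1/\delta))$ |
| Bi-SGD (Lu, 2023) | $\varepsilon_x,\varepsilon_y$ small | $O(\delta^{-2})$, one minibatch each |
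| Diakonikolas (2025) | $\mathrm{Lip}(G)\le1+O(\delta)$ | $\mathrm{poly}(1/\delta)$ |
| Anagnostides et al. (2026) | $\mathrm{Lip}(G)\le1+C\delta$, $C$ large | $2^{\Omega(d)}$ necessary |
| Theorems 2 and 3 | any $\mathrm{Lip}(G)$, hidden summaries of dimension $k\ge3$ | $\Theta(\delta^{-k})$ |
| Theorem 4 | any $\mathrm{Lip}(G)$, Jacobian rank one | $\mathrm{poly}(1/\delta)$ |

**Fixed Points.** Darbo (1955) unified the theorems of Banach and Schauder by showing that maps which shrink a measure of noncompactness have fixed points. We are not aware of an earlier query bound for this class. Hirsch, Papadimitriou and Vavasis (1989) proved exponential lower bounds for Brouwer's theorem. In a known cube of dimension $k\ge2$, the deterministic complexity is $\Theta(\delta^{-(k-1)})$ (Chen and Deng, 2008).

**Techniques.** Several ingredients come from earlier work.

- Taking convex hulls does not increase noncompactness. This is Darbo's observation.
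- Iterated covering is the classical way to bound the dimension of an attractor (Mallet-Paret, 1976; Mañé, 1981).
- Counting near-solutions at each scale follows the zooming analysis of Kleinberg, Slivkins and Upfal (2008).
- Our lower bound combines a hidden path, as in Hirsch et al., with random directions revealed one at a time, as in Carmon et al. (2020).

## 3. Bilevel Performative Stability

Throughout, $X$ is closed and convex with diameter at most $1$, and $0<\delta\le1$.

**Definition 1.** *(Approximate stability.)* A point $x\in X$ is $\delta$-stable if $\|G(x)-x\|\le\delta$. A query is one evaluation of $G$, and uses one deployment at each level.

The map (2) freezes the data of both levels. This gives the stationarity condition used in Lu's analysis of Bi-SGD.

**Definition 2.** *(Residual sensitivity.)* A metric space is $k$-dimensional, with constant $A$, if for all $0<r\le R$, every subset of diameter at most $R$ is covered by at most $A(R/r)^k$ sets of diameter at most $r$. A distribution map $\mathcal D$ is $(\bar\varepsilon,k)$-sensitive if there is a Lipschitz map $s$ into a $k$-dimensional space such that

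$$\mathcal W_1(\mathcal D(x),\mathcal D(x'))\le\bar\varepsilon\|x-x'\|+\mathrm{dist}(s(x),s(x'))\quad\text{for all }x,x'.$$

The Lipschitz constant of the summary $s$ is unrestricted. Three examples show the range of the definition.

- A constant $s$ gives the usual $\varepsilon$-sensitivity.
- Any Lipschitz $\mathcal D_x$ is $(0,d_y)$-sensitive, where $d_y$ is the dimension of the follower's variable.
- The model $Z=Z_0+\bar\varepsilon x+\psi(s(x),Z_0)$ is $(\bar\varepsilon,k)$-sensitive when $s(x)$ lists $k$ smoothed acceptance rates and $\psi$ is Lipschitz.

**Definition 3.** *(Condensing map.)* Let $M\ge1$ and $0<\rho<1$. A map $G:X\to X$ is $(M,\rho)$-condensing if, for every $R>0$, the image of every set of diameter at most $R$ is covered by at most $M$ sets of diameter at most $\rho R$. We write

$$D=\frac{\log M}{\log(1/\rho)},\qquad F_\eta=\{x\in X:\|G(x)-x\|\le\eta\}.$$

Let $N(\eta)$ be the least number of sets of diameter at most $3\eta/(1-\rho)$ that cover $F_\eta$.

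## 4. Finding a BPS Point

### 4.1. Multiscale Retraining

The algorithm stores models at each resolution and retrains from averages of nearby stored models. It needs $\rho$ and a Lipschitz bound $L\ge1$ for $G$. Set

$$\lambda=\frac{1+\rho}2,\qquad r_j=\lambda^j,\qquad \xi=\frac{1-\rho}{10L},\qquad \zeta=\frac{(1-\rho)^2\delta}{2000L}.$$

Queries may be inexact: the oracle returns some $\widehat G(x)\in X$ within distance $\zeta$ of $G(x)$. Let $m(n,\beta)=\lceil\beta^2\rceil$ for a Euclidean norm, and $m(n,\beta)=\lceil n\beta\rceil$ for any other norm.

The algorithm maintains finite sets $Q_0,Q_1,\dots$. Initially $Q_0=\{x_0\}$ for an arbitrary $x_0\in X$, and the other sets are empty. A *$j$-cluster* is a set $Q_j\cap B(q,5r_j)$ with $q\in Q_j$, where $B$ denotes a closed ball. A *$j$-candidate* is an average of $m(n,10/\xi)$ points, with repetition, from a $j$-cluster of size $n$.

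While some $j$-candidate $x$ has not been processed at level $j$, process it as follows.

1. Query $z=\widehat G(x)$. If $\|z-x\|\le\delta/2$, return $x$.
2. If $\|z-x\|\le3r_j$, *accept* $z$. This means that, for each $0\le i\le j+1$, we add $z$ to $Q_i$ unless $Q_i$ already has a point within $\xi r_i$ of $z$.

### 4.2. Theoretical Assumptions

**Assumption 1.** *(Stable training.)* The minimizers in (1) are unique, and there are constants $c_x,c_y,a_0,a_1$ such that

$$\|\mathsf T(\nu_x,\nu_y)-\mathsf T(\nu_x',\nu_y')\|\le c_x\mathcal W_1(\nu_x,\nu_x')+c_y\mathcal W_1(\nu_y,\nu_y'),$$

$$\|y^*(x;\nu_y)-y^*(x';\nu_y')\|\le a_0\|x-x'\|+a_1\mathcal W_1(\nu_y,\nu_y').$$

These are the usual consequences of smoothness and strong convexity of the problems with frozen data. They do not involve the distribution maps. The constants of Lu (2023, equations (16) and (94)) correspond to

$$C_x=c_xa_0,\qquad C_{xy}=c_xa_1,\qquad C_y=c_y.$$

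**Assumption 2.** The map $\mathcal D_x$ is $(\bar\varepsilon_x,k_x)$-sensitive and $\mathcal D_y$ is $(\bar\varepsilon_y,k_y)$-sensitive, with $k=k_x+k_y>0$ and

$$\rho_0:=C_x\bar\varepsilon_x+C_{xy}\bar\varepsilon_x\bar\varepsilon_y+C_y\bar\varepsilon_y<1.\tag{3}$$

### 4.3. Convergence of Multiscale Retraining

**Theorem 1.** *Let $X$ lie in any normed space. Let $G:X\to X$ be $L$-Lipschitz and $(M,\rho)$-condensing. Multiscale retraining returns a $\delta$-stable point after at most*

$$C\sum_{j\ge0:\ r_j>\delta/12}N(7Lr_j)\tag{4}$$

*queries, where $C$ depends only on $L,M,\rho$. For a Euclidean norm, $C\le(2M)^{c(L,\rho)}$.*

*Moreover, $N(\eta)\le M\eta^{-D}$ for $\eta\le1$, and $N(\eta)\le1$ for $\eta\ge1$. The number of queries is therefore $O(\delta^{-D})$ if $M>1$, and $O(\log(2/\delta))$ if $M=1$.*

**Theorem 2.** *Under Assumptions 1 and 2, multiscale retraining with $\rho=(1+\rho_0)/2$ finds a $\delta$-stable point with $O(\delta^{-k})$ deployments.*

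*Suppose in addition that the set $S$ of BPS points is finite and that $\mathrm{dist}(x,S)\le\kappa\|G(x)-x\|$ on $X$. Then the same algorithm uses $O(\log(2/\delta))$ deployments.*

*The implied constants depend only on the constants in the assumptions, including those of the summaries, and in the second case on $\kappa$ and $|S|$. They have no further dependence on the dimensions of $x$, $y$ or $Z$.*

*Remark 1.* Lu's Theorem 2 needs the expression in (3), evaluated at the full sensitivities, to be below $1/4$. In Theorem 2 the full sensitivities are arbitrary. For example, taking $k_x=d_y$ and $k_y=0$ leaves only the condition $C_y\varepsilon_y<1$.

*Remark 2.* The threshold $1$ in (3) cannot be raised. The exponential lower bound of Anagnostides et al. (2026) applies above it even with constant summaries.

*Remark 3.* Suppose one retraining to accuracy $\zeta$, with failure probability $p$, costs $\widetilde O(\zeta^{-2}\log(1/p))$ samples. A union bound then gives $\widetilde O(\delta^{-k-2})$ samples in total. Under the error bound it gives $\widetilde O(\delta^{-2})$. The squared distance to $S$ after $T$ samples is then $\widetilde O(1/T)$, which is the rate of the weakly coupled regime up to logarithms.

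## 5. Optimality of the Rate

**Theorem 3.** *For each integer $k\ge3$ there is $c_k>0$ with the following property. For every sufficiently small $\delta$, there is a random bilevel instance in Euclidean dimension $O(k\log(1/\delta))$ on which every randomized algorithm using at most $c_k\delta^{-k}$ deployments finds a $\delta$-stable point with probability at most $1/10$.*

*The instance satisfies Assumptions 1 and 2 with $\rho_0=0$ and with constants depending only on $k$. The bound holds even if each deployment reveals the entire induced distribution.*

*Remark 4.* The retraining maps in Theorem 3 are $(O_k(\rho^{-k}),\rho)$-condensing for every $\rho$, so $D\to k$ as $\rho\to0$. The exponent $D$ in Theorem 1 therefore cannot be lowered uniformly by any positive constant. The rate is one power of $1/\delta$ worse than the rate in a known $k$-dimensional cube.

## 6. Relation between Dimension and Jacobian Rank

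A map that factors through a summary in $\mathbb R^k$ has a Jacobian of rank at most $k$. It is natural to ask whether this local property is enough.

**Theorem 4.** *Let $X\subset\mathbb R^d$ carry the Euclidean norm, and let $G:\mathbb R^d\to X$ be $L$-Lipschitz with $L\ge1$. Assume exact queries.*

1. *If $\operatorname{rank}DG\le1$ almost everywhere, a deterministic algorithm finds a $\delta$-stable point with $\mathrm{poly}(L/\delta)$ queries, independently of $d$.*
2. *If only $\operatorname{rank}DG\le2$ almost everywhere is assumed, randomized algorithms need $2^{\Omega(d)}$ queries, even when $L$ and $\delta$ are absolute constants.*

Part 1 does not follow from Theorem 1. The range of a rank-one map can be a tree with exponentially many branches, so a different algorithm is needed.

## 7. Concluding Remarks

Strong cross-level coupling is compatible with dimension-free polynomial complexity when it passes through low-dimensional summaries. The summaries need not be linear, known or observed, and their dimension is the optimal exponent for integers $k\ge3$.

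These are complexity results about stability, and we claim nothing about performative optimality or practical speed. The constant in Theorem 1 grows rapidly with $L$ and $1/(1-\rho)$, and for general norms our bound on it is a tower of exponentials. We leave open whether it can be made polynomial for fixed $k$. We also leave open whether part 1 of Theorem 4 extends to all maps that contract two-dimensional area.

## A. Preliminaries

We use the following published results.

1. **Kakutani's theorem.** A correspondence from a finite-dimensional compact convex set to itself, with closed graph and nonempty convex values, has a fixed point.
2. **Tree factorization** (Esmayli and Hajłasz, 2022, Theorem 1.9 and Remark 1.2). An $L$-Lipschitz map on a cube whose derivative has rank at most one almost everywhere equals $\iota\circ\pi$. Here $\pi$ is an $L$-Lipschitz map into a metric tree, and $\iota$ is $1$-Lipschitz.
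3. **Integrals in trees** (same paper, Lemma 2.7(g)). For Lipschitz real functions $\psi,u$ on a metric tree, $\int\psi\,du$ vanishes along every Lipschitz loop.

**Lemma 1.** *Let $x$ be a convex combination of $n$ points in a set of diameter at most $R$. Then $x$ is within $R/\beta$ of an average of $m=m(n,\beta)$ of these points.*

*Proof.* For a general norm, round each weight up or down to a multiple of $1/m$, keeping the sum equal to one. The error is at most $nR/m$. For a Euclidean norm we use Maurey's argument. Sample $m$ points independently according to the weights. The expected squared error of their average is at most $R^2/m$. □

**Lemma 2.** *Let a set $S$ of diameter at most $R_0$ be the union of $n$ sets of diameter at most $R$. For every $t>0$, $\operatorname{conv}S$ is covered by $n^{m(n,R_0/t)}$ sets of diameter at most $R+2t$.*

*Proof.* Write $S=S^1\cup\dots\cup S^n$ and $m=m(n,R_0/t)$. Each $x\in\operatorname{conv}S$ is a convex combination of points $x_l\in\operatorname{conv}S^l$. By Lemma 1, $x$ is within $t$ of a set of the form

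$$\tfrac1m\big(\operatorname{conv}S^{l_1}+\dots+\operatorname{conv}S^{l_m}\big).$$

There are at most $n^m$ such sets, and each has diameter at most $R$. □

## B. Multiscale Retraining (Proof of Theorem 1)

A returned point has residual at most $\delta/2+\zeta\le\delta$. Since $\lambda>1/2$, the algorithm maintains the following properties.

- **(P1)** Distinct points of $Q_j$ are more than $\xi r_j$ apart.
- **(P2)** If $i\ge j$, each point of $Q_i$ is within $\xi r_j$ of $Q_j$.
- **(P3)** Each $z\in Q_j$, other than the initial point of $Q_0$, equals $\widehat G(x)$ for some $x$ with $\delta/2<\|z-x\|\le6r_j$.

By (P3), every nonempty level $j$ satisfies

$$r_j>\delta/12,\qquad \zeta\le(1-\rho)\xi r_j/16,\qquad Q_j\subset F_{7Lr_j}.\tag{5}$$

The inclusion holds because $\|G(z)-z\|\le L\|z-x\|+\zeta$.

### B.1. The Candidates Are Never Exhausted

**Lemma 3.** *Until the algorithm returns, there is always an unprocessed candidate.*

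*Proof.* Suppose that after finitely many steps every candidate has been processed. For $z\in X$, define

$$\sigma(z)=\min\{\|z-q\|+r_i:\ i\ge0,\ q\in Q_i\}\le2.$$

Let $\Pi(z)$ be the convex hull of the points $q$ in the minimizing pairs $(q,i)$. The minimum is over finitely many continuous functions, so $\Pi$ has a closed graph. Kakutani's theorem, applied on the convex hull of all stored points, gives $x\in\Pi(G(x))$.

Put $z=G(x)$, and let $j\ge0$ be the least index with $r_j\le\sigma(z)$. Then $\sigma(z)\le2r_j$. Each minimizing pair $(q,i)$ has $i\ge j$ and $\|z-q\|\le2r_j$. In particular, $\|z-x\|\le2r_j$.

Using (P2), replace each such $q$ by a point of $Q_j$ within $\xi r_j$. The replacements are pairwise within $(4+2\xi)r_j\le5r_j$, so they lie in one $j$-cluster. A cluster has diameter at most $10r_j$. Lemma 1 therefore gives a $j$-candidate $x'$ with $\|x'-x\|\le2\xi r_j$. By (5),

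$$\|\widehat G(x')-z\|\le3L\xi r_j,\qquad \|\widehat G(x')-x'\|\le(2+5L\xi)r_j\le3r_j.$$

Hence $\widehat G(x')$ was accepted, and $Q_{j+1}$ has a point within $4L\xi r_j$ of $z$. Since $4L\xi<1-\lambda$,

$$\sigma(z)\le(\lambda+4L\xi)r_j<r_j.$$

This contradicts the choice of $j$. □

### B.2. Few Points Are Stored in Each Neighborhood

Let $H=26L/(1-\rho)$, so that $H\lambda+13\le H$.

**Lemma 4.** *There is $n_*=n_*(L,M,\rho)$ such that, at all times, $|Q_j\cap B(w,Hr_j)|\le n_*$ for every $j$ and $w$. For a Euclidean norm, $n_*\le(2M)^{c(L,\rho)}$.*

*Proof.* Fix a time, a center $w$ and a nonempty level $j$. For every integer $i$, including negative ones, let $r_i=\lambda^i$. Let $P_i$ consist of $x_0$ and all values accepted from candidates of level at least $i-1$. Then $P_{i+1}\subset P_i$, and $Q_i\subset P_i$ for $i\ge0$. Put $S_i=P_i\cap B(w,Hr_i)$.

Take $z\in S_{i+1}\setminus\{x_0\}$. It equals $\widehat G(x)$ for an average $x$ from a cluster of some level $i'\ge i$. That cluster is contained in $P_i$. Each of its points is within $(10+3)r_{i'}\le13r_i$ of $z$, and hence lies in $B(w,Hr_i)$. Therefore

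$$S_{i+1}\subset\{x_0\}\cup\big(G(\operatorname{conv}S_i)+B(0,\zeta)\big).\tag{6}$$

Choose $J=J(L,\rho)$ with $2H(\rho/\lambda)^J\le\xi/2$. Set

$$R_0=2Hr_{j-J},\qquad t=(1-\rho)\xi r_j/16.$$

Then $\zeta\le t$ by (5), and $\beta=R_0/t$ depends only on $L$ and $\rho$. Every $S_i$ with $i\ge j-J$ has diameter at most $R_0$.

Suppose such an $S_i$ is covered by $n$ sets of diameter at most $R$. Lemma 2, the condensing property and (6) show that $S_{i+1}$ is covered by $1+Mn^{m(n,\beta)}$ sets of diameter at most

$$\rho(R+2t)+2t\le\rho R+4t.$$

Start at $i=j-J$ with $n=1$ and $R=R_0$, and apply this step $J$ times. We obtain a cover of $S_j$ by $n_*$ sets of diameter at most

$$\rho^JR_0+\frac{4t}{1-\rho}\le\frac{\xi r_j}2+\frac{\xi r_j}4.$$

By (P1), each of these sets contains at most one point of $Q_j$. The recursion defining $n_*$ involves only $L,M,\rho$. In the Euclidean case its exponent $\lceil\beta^2\rceil$ does not depend on $n$, which gives the stated bound. □

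### B.3. Counting the Queries

By (5), $Q_j$ is covered by $N(7Lr_j)$ sets of diameter at most $21Lr_j/(1-\rho)\le Hr_j$. Lemma 4 gives $|Q_j|\le n_*N(7Lr_j)$.

The cluster centered at a given $q\in Q_j$ only grows, and it has at most $n_*$ points. It therefore takes at most $n_*$ values during the run. Each value produces at most $n_*^{m(n_*,10/\xi)}$ candidates. Summing over the nonempty levels gives (4). The number of steps is thus finite, and by Lemma 3 the algorithm ends by returning a point.

It remains to bound $N$. A subset of $F_\eta$ of diameter at most $R$ splits into at most $M$ parts whose images have diameter at most $\rho R$. Each part then has diameter at most $\rho R+2\eta$. After $n$ splittings, we have

$$\text{at most }M^n\text{ parts, each of diameter at most }\rho^nR+\frac{2\eta}{1-\rho}.\tag{7}$$

For $\eta\le1$, take $R=1$ and $n=\lceil\log(1/\eta)/\log(1/\rho)\rceil$. This gives $N(\eta)\le M\eta^{-D}$. For $\eta\ge1$, the set $X$ itself is a cover. Summing over the levels in (4) completes the proof. □

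## C. The Bilevel Problem (Proof of Theorem 2)

Let $s_x,s_y$ be the two summaries. Assumptions 1 and 2 give

$$\|y^*(x)-y^*(x')\|\le(a_0+a_1\bar\varepsilon_y)\|x-x'\|+a_1\,\mathrm{dist}(s_y(x),s_y(x')).$$

In particular, $y^*$ is Lipschitz. Define $s(x)=(s_x(y^*(x)),s_y(x))$. On the product space, use the sum of the two metrics with weights $1+c_x$ and $1+c_y+c_xa_1\bar\varepsilon_x$. This space is $k$-dimensional with some constant $A$, and $s$ is $\Lambda$-Lipschitz for some $\Lambda\ge1$. Substituting into the first inequality of Assumption 1 gives

$$\|G(x)-G(x')\|\le\rho_0\|x-x'\|+\mathrm{dist}(s(x),s(x')).\tag{8}$$

Given a set of diameter at most $R$, split it so that the summaries within each part differ by at most $(1-\rho_0)R/2$. By (8), $G$ is $(M,\rho)$-condensing with $M=A(2\Lambda/(1-\rho_0))^k$. It is also $(1+\Lambda)$-Lipschitz.

If $x,x'\in F_\eta$ have summaries within $\eta$, then (8) gives $(1-\rho_0)\|x-x'\|\le3\eta$. Hence $N(\eta)\le A(\Lambda/\eta)^k$ for $\eta\le1$, and (4) is $O(\delta^{-k})$.

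Under the error bound, $F_\eta$ is covered by $|S|$ sets of diameter at most $2\kappa\eta$. Apply (7) to each with the least $n\ge0$ for which $2\kappa\rho^n\le1$. This bounds $N(\eta)$ independently of $\eta$. The sum (4) has $O(\log(2/\delta))$ terms. □

## D. The Lower Bound (Proof of Theorem 3)

### D.1. Construction

We first work at a larger scale and rescale at the end. Let $n\ge2$ and $K=n^k$. Let $\Gamma:[1,K]\to[0,n]^k$ be a unit-speed path along grid edges, with $\Gamma(1)=0$, that visits each point of $\{0,\dots,n-1\}^k$ at exactly one integer time.

Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. Let $u(\theta)$, for $\theta\in[1,K]$, be their piecewise linear interpolation. The domain is

$$X=[0,n]^k\times\{v\in\mathbb R^{d'}:\|v\|\le7\}.$$

For $(b,v)\in X$, set

$$w_i=\min\{\langle u_i,v\rangle,\ 10-\|b-\Gamma(i)\|\},\qquad p_i=\Big(w_i-\max\{0.1,\ \max_{|l-i|\ge2}w_l\}\Big)_+.$$

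Two indices at distance two or more cannot both have $p_i>0$. So $p$ is supported on at most two adjacent indices. Put $h=\sum_ip_i$ and $\theta=\sum_iip_i/h$, with $\theta=1$ if $h=0$.

Define $\mu$, $a$ and $\theta'$ by the following table, interpolating linearly in $h$.

| $h$ | $\le1$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|---|
| $\mu$ | 0 | 1 | 1 | 1 | 1 | 1 |
| $a$ | 7 | 7 | 0 | 0 | 7 | 7 |
| $\theta'$ | 1 | 1 | 1 | $\max(\theta-1,1)$ | $\max(\theta-1,1)$ | $\min(\theta+1,K)$ |

Finally, let $h'=\max\{a,\ 7\min(1,(3-\theta)_+)\}$ and

$$G(b,v)=\Big((1-\mu)\big(1-1/\|b\|\big)_+b+\mu\Gamma(\theta),\ \ h'u(\theta')\Big)\in X,$$

where $(1-1/\|b\|)_+b$ is $0$ at $b=0$.

### D.2. Regularity

**Lipschitz constant.** Each $p_i$ is $2$-Lipschitz and $p$ has at most two nonzero entries, so $h$ is $8$-Lipschitz. On $\{h>1/2\}$, nearby vectors $p$ have overlapping supports. Thus $\theta$ is locally Lipschitz there with an absolute constant. For $h\le1$, the output does not depend on $\theta$.

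If $h>0$, some index $i$ within distance $1$ of $\theta$ has $w_i>0$, so $\|b-\Gamma(\theta)\|\le11$. The interpolation by $\mu$ therefore has bounded slope.

The slope of $\theta'$ in $h$ exceeds $2$ only when $3\le h\le4$ and $\theta\ge3$, and there $h'=0$. Since $X$ is convex, $G$ is Lipschitz with an absolute constant.

**Dimension of the range.** If $h\le2$, the output lies in $[0,n]^k\times\{7u_1\}$. If $h\ge2$ and $\theta\in[i,i+1]$, it lies in one of the sets

$$\Gamma([i,i+1])\times\operatorname{conv}\{0,7u_l,7u_{l+1}\},\qquad l\in\{1,i-1,i,i+1\}\cap[1,K-1].$$

These are convex pieces of dimension at most $3$ and diameter at most $15$.

Consider a subset of the range of diameter at most $R$, and let $r\le R$.

- If $r\ge30$, cover its projection to $[0,n]^k$ by $O_k((R/r)^k)$ sets of diameter at most $r-14$.
- If $r<30$, its part in the cube needs $O_k((R/r)^k)$ sets. It also meets $O_k((1+R)^k)$ pieces, each of which needs $O((1+\min(R,15)/r)^3)$ sets. Since $k\ge3$, the total is $O_k((R/r)^k)$.

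The range is therefore $k$-dimensional, with a constant depending only on $k$. This also gives the condensing property stated in Remark 4.

### D.3. Approximate Fixed Points Reveal the Last Vector

**Lemma 5.** *Suppose $|\langle u_i,u_l\rangle|\le0.01$ for all $i\ne l$. If $\|G(b,v)-(b,v)\|\le0.01$, then $\langle u_K,v\rangle>0.1$.*

*Proof.* Write $h'u(\theta')=\sum_ip_i'u_i$, where $p'\ge0$ is supported on at most two adjacent indices and sums to $h'\le7$. Then $|\langle u_i,v\rangle-p_i'|\le0.08$ for all $i$. Consequently $p_i=0$ outside the support of $p'$, and $p_i=(w_i-0.1)_+$ on that support.

First suppose $h\le2$. Then $p'=7e_1$, so $\theta=1$ and $w_1\le2.1$. Since $\langle u_1,v\rangle\ge6.92$, this forces $\|b\|\ge7.9$. The first component of $G(b,v)$ has norm at most $\|b\|-1$, which is a contradiction.

Hence $h>2$, and $\|b-\Gamma(\theta)\|\le0.01$. Each index $i$ in the support of $p'$ satisfies $|i-\theta|\le1$. For these indices, $w_i=\langle u_i,v\rangle$ and $|p_i-p_i'|\le0.18$. It follows that

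$$|h-h'|\le0.36,\qquad |\theta-\theta'|\le(0.18+0.36)/h<1.$$

These inequalities exclude three cases.

- If $h\le6$, and either $h\ge5$ or $\theta\le2$, then $h'=7$.
- If $h\le5$ and $\theta\ge2$, then $\theta'\le\theta-1$.
- If $h\ge6$ and $\theta\le K-1$, then $\theta'=\theta+1$.

The remaining case has $\theta>K-1$. Then $p_K>0$, so $\langle u_K,v\rangle>0.1$. □

### D.4. Each Query Reveals at Most One New Vector

If $\langle u_l,v\rangle\le0.1$ for all $l\ge t$, these indices have no effect on $p$. In that case $G(b,v)$ depends only on $u_1,\dots,u_t$.

Fix the random seed of an algorithm that makes $K-1$ queries, and treat its output as query $K$. Consider a modified run in which query $t$ is answered with $w_l$ set to $0$ for all $l\ge t$. In this run, the query $(b_t,v_t)$ is independent of $u_t,\dots,u_K$. Hoeffding's inequality gives

$$\Pr(\langle u_l,v_t\rangle>0.1)\le e^{-d'/9800}\quad(l\ge t),\qquad \Pr(|\langle u_i,u_l\rangle|>0.01)\le2e^{-d'/20000}\quad(i\ne l).$$

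Choose $d'=O(\log K)$ so that $3K^2e^{-d'/20000}\le1/10$. With probability at least $9/10$, none of these events occurs. By induction the modified run is then the true run, and by Lemma 5 its output has residual greater than $0.01$.

Now rescale by $1/(n\sqrt k+14)$, with $n$ the largest integer such that $\delta(n\sqrt k+14)\le0.01$. The domain then has diameter at most $1$, and $K=\Omega_k(\delta^{-k})$.

To realize $G$ as a retraining map, take

$$f=\tfrac12\|x-Z\|^2,\qquad \ell=\tfrac12\|y-Z\|^2.$$

Let $\mathcal D_y(x)$ be the point mass at $G(x)$, and let $\mathcal D_x(y)$ be the point mass at $y$. Assumption 1 holds with $c_x=a_1=1$ and $c_y=a_0=0$. The map $\mathcal D_x$ is $(1,0)$-sensitive, and $\mathcal D_y$ is $(0,k)$-sensitive with summary $G$. Thus $\rho_0=0$. Each deployment reveals at most one value of $G$. □

## E. Jacobian Rank (Proof of Theorem 4)

### E.1. Rank Two

In Appendix D, delete the variable $b$ and set $w_i=\langle u_i,v\rangle$. Let $G(v)=h'u(\theta')$, evaluated after projecting $v$ onto the ball of radius $7$. The Lipschitz constant is still absolute. The range lies in finitely many planes, so the derivative has rank at most two wherever it exists.

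Lemma 5 still holds. Its case $h\le2$ is now impossible because $w_1\ge6.92$. The argument of D.4 applies with $d'=d$ and $K=2^{\Omega(d)}$. Rescaling by $1/14$ proves part 2. □

### E.2. Rank One

On a cube containing $X$, factor $G=\iota\circ\pi$ through a tree $\mathcal T$. We may assume that $\pi$ is onto, so $\mathcal T$ is compact. The tree is used only in the analysis. Fix $x_0\in X$, and put

$$g=\pi\circ\iota,\qquad o=\pi(x_0),\qquad \eta=\delta/(10L).$$

The algorithm builds centers $y_1,y_2,\dots\in X$, starting with $y_1=G(x_0)$. To *scan* $y_i$, it evaluates $G$ and $G\circ G$ on a grid of mesh $\tau\le\delta/(4L^2)$ along the segment from $x_0$ to $y_i$. It stops if some value $G(x)$ is $\delta$-stable.

Suppose $y_1,\dots,y_n$ have been scanned without success. The images of these segments under $\pi$ form a compact subtree $E$ containing $o$. The function $x\mapsto\|G(G(x))-G(x)\|$ is $2L^2$-Lipschitz, so

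$$\mathrm{dist}(a,g(a))\ge\|\iota(a)-G(\iota(a))\|>\delta/2\quad\text{for all }a\in E.\tag{9}$$

Write $[a,b]$ for the arc between two points of $\mathcal T$. Call $a$ *forward* if $a\in[o,g(a)]$.

**Step 1: the forward points of $E$ form an arc $W=[o,a^*]$.**

Let $a\in E$ be forward. Order $[o,a]$ by distance from $o$, and let $\mathrm{pr}$ be the nearest-point projection onto it. This projection is locally constant off the arc, so $\mathrm{pr}\circ g=a$ near $a$.

Suppose some $b\in[o,a]$ is not forward, which means $\mathrm{pr}(g(b))<b$. Let $c<a$ be the supremum of such points. Continuity gives $\mathrm{pr}(g(c))=c$. By (9), $g(c)$ is off the arc, so $\mathrm{pr}\circ g=c$ near $c$. Points just above $c$ are then not forward, which is a contradiction. Hence all of $[o,a]$ is forward.

Next, suppose the arcs from $o$ to two forward points of $E$ separate at a point $c$, strictly before both ends. Let forward points approach $c$ along each branch. Continuity and (9) place $g(c)$ in two different components of $\mathcal T\setminus\{c\}$, which is impossible. The forward set is also closed, so it is an arc starting at $o$.

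**Step 2: each scan determines $W$ near its center.**

Let $a\in E$ satisfy $\|\iota(a)-y_i\|\le4\eta$. Then $\mathrm{dist}(g(a),\pi(y_i))\le4L\eta<\delta/2$. By (9), the points $g(a)$ and $\pi(y_i)$ lie in the same component of $\mathcal T\setminus\{a\}$. Therefore

$$a\in W\iff a\in[o,\pi(y_i)].\tag{10}$$

Such a point $a$ cannot be $a^*$. Otherwise the arc $[a^*,\pi(y_i)]\subset E$ would start in the direction of $g(a^*)$, and its points near $a^*$ would be forward. So $\iota(a^*)$ is more than $4\eta$ from every center.

**Step 3: finding a new center near $\iota(W)$.**

Let $Y=\{y_1,\dots,y_n\}$, and let $u(z)$ be $\mathrm{dist}(z,Y)$ clipped to $[2\eta,3\eta]$. By Step 2, $u\circ\iota$ increases by $\eta$ from one end of $W$ to the other.

By querying the segments, choose an $\eta/4$-net $z_1,\dots,z_J$ of $\iota(E)$ with $J=O(nL/\eta)$. On $\iota(E)$, normalize the functions $(\eta/2-\|z-z_l\|)_+$ to sum to one. The resulting functions $\psi_l$ are $(8J/\eta)$-Lipschitz. The integrals

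$$I_l=\int_W(\psi_l\circ\iota)\,d(u\circ\iota)$$

sum to $\eta$, so one of them is at least $\eta/J$.

If $\mathrm{dist}(z_l,Y)\notin[1.5\eta,3.5\eta]$, then $u$ is constant on the support of $\psi_l$ and $I_l=0$. Discard these indices.

For each remaining $l$, the support of $\psi_l$ lies in some ball $B(y_i,4\eta)$. By (10), $I_l$ equals the same integral over $[o,\pi(y_i)]$. Integrals in a tree depend only on their endpoints, so

$$I_l=\int_0^1\psi_l(G(x_t))\,d\big[u(G(x_t))\big],\qquad x_t=(1-t)x_0+ty_i.$$

This expression involves only values of $G$. A Riemann–Stieltjes sum of mesh $\tau$ approximates it within $8JL^2\tau/\eta$.

Take $\tau<\eta^2/(16J^2L^2)$, so that the error is below $\eta/(2J)$, and choose the index $l$ with the largest estimate. Its true integral is positive, so $z_l$ is within $\eta/2$ of $\iota(W)$. Set $y_{n+1}=z_l$ and scan it.

**Step 4: termination.**

Whether a point is forward does not depend on $E$, so $W$ only grows. Its length is at most $L$. The centers are pairwise at least $1.5\eta$ apart, and each is within $\eta/2$ of $\iota(W)$. Since $\iota$ is $1$-Lipschitz, they correspond to points of $W$ that are pairwise at least $\eta/2$ apart.

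Hence there are at most $2L/\eta+1$ centers. Each round uses $\mathrm{poly}(L/\delta)$ queries, which proves part 1. □
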